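# Nonparametric regression with unknown unimodal noise: The exact price of adaptation and minimax optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**: When the noise density has jumps or sharp edges and is known, a regression function can be learned much faster than under Gaussian noise. We determine, up to logarithmic factors, how much of this gain survives when the density is only known to be symmetric and unimodal. Let $D$ be the entropy of the function class at accuracy $\varepsilon$, and suppose that a shift by $\varepsilon$ moves the slightly smoothed noise by a squared Hellinger distance of at least $h$. The minimax sample complexity is $D/h$ for known noise and
$$D/h+D^{3/5}h^{-6/5}$$
for unknown noise. On Hölder and composition Hölder classes of effective smoothness $\gamma$, matching the accuracy of $n$ observations with known noise takes $n^{\chi}$ observations, where $\chi=\max\{1,(6\gamma+3)/(5\gamma+4)\}$. Adaptation is therefore free if and only if $\gamma\le1$. For a location parameter, the exponent is $6/5$. For log-concave noise, the same estimator attains the known-noise rate at every smoothness. The upper bounds allow strongly mixing inputs.

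## 1 Introduction

Minimax rates for regression over smooth and compositional classes are well understood under Gaussian-like noise, and deep networks attain them up to logarithms; see [10], [13], [15]. For irregular noise, these rates can be far from optimal. The center of a uniform distribution, for example, can be estimated at rate $1/n$. The attainable accuracy depends on how quickly the noise law changes under a shift [7]. Likelihood methods exploit this, but they require the noise density, which a learner rarely has.

In this work, we observe
$$Y_i=f^*(X_i)+\xi_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $f^*$ belongs to a given class $\mathcal F$ and the errors have an unknown symmetric unimodal density $q$. We ask how many observations are needed to do as well as a learner who knows $q$.

Adaptation to the noise has a long history. Stone [16] and Bickel [3] showed that it is asymptotically free in regular parametric models with symmetric errors. Gupta, Lee and Price [6] obtained finite-sample bounds for location in terms of a smoothed Fisher information. Kao, Xu and Zhang [9] attained rates faster than $n^{-1/2}$ for compactly supported laws. The closest work is that of Compton and Valiant [5]. For location, they nearly attain the two-point testing rate over mixtures of symmetric log-concave laws with a common center, and they prove that this is impossible over all symmetric unimodal laws. In nonparametric regression, Jirak, Meister and Reiß [8] adapt to the sharpness of one-sided errors. The $\rho$-estimators of [1], [2] can select the error density together with the regression function.

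Each of these upper bounds has at least one of the following limitations: (i) the parameter is finite-dimensional; (ii) the noise has a prescribed type of regularity or singularity; (iii) the bound pays in full for estimating the noise density. For unimodal densities, (iii) adds about $n^{-2/3}$ to the squared Hellinger risk. In the notation of the abstract, this corresponds to a sample size $D/h+h^{-3/2}$. To our knowledge, the optimal cost over unimodal noise was unknown even for location.

Our contributions are the following.

1. **Error bounds in a general framework.** We construct an estimator that uses no knowledge of $q$.
   - **Unimodal noise.** Up to logarithms, it needs $D/h+D^{3/5}h^{-6/5}$ observations. No moment, boundedness or smoothness of $q$ is assumed.
   - **Log-concave noise.** The second term disappears.
2. **Minimax optimality.**
   - **Sample complexity.** Both terms are necessary, whereas $D/h$ suffices when $q$ is known.
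   - **The price of adaptation.** The optimal exponent is $\chi$. On a ball of $\beta$-Hölder functions of $d$ variables, adaptation is free up to logarithms if and only if $\beta\le d$.

The gain over joint estimation comes from symmetry. We use an estimate of $q$ only to choose the weights of a one-sided sign test. Errors in that estimate reduce the power of the test but never affect its level. The results are statistical: the estimator searches a net exhaustively, and we make no claim of computational efficiency.

Section 2 gives the notations and assumptions, and Section 3 defines the estimator. Section 4 states the upper bounds and Section 5 their optimality. The proofs are in Section 6.

## 2 Notations and assumptions

- $\|\cdot\|$ is the $L^2$ norm and $\|\cdot\|_\infty$ the supremum norm. $P_X$ is the law of $X_1$.
- $d_H^2(p,p')=\frac12\|\sqrt p-\sqrt{p'}\|^2$. This quantity is convex, subadditive over products, and not increased by transforming the data. Also $d_H^2\le \mathrm{TV}\le\sqrt2\,d_H$.
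- The constants $c,C>0$, and those in $\lesssim$ and $\asymp$, depend only on the constants in the assumptions in force.

Let $u_\varepsilon$ be the uniform density on $[-\varepsilon,\varepsilon]$. Set
$$H_q(u)=d_H^2\big(q,q(\cdot-u)\big),\qquad \bar H_q(\varepsilon)=H_{q*u_\varepsilon}(\varepsilon),\qquad p_q(\varepsilon)=\int_{-\varepsilon}^{\varepsilon}q .$$
The smoothing in $\bar H_q$ discounts spikes much narrower than the resolution $\varepsilon$. We always have $\bar H_q\le H_q$.

**Definition 2.1.** A possibly randomized estimator $\hat f$ is *$u$-accurate* at $(f^*,q)$ if $P_X(|\hat f-f^*|>u)\le1/10$ with probability at least $9/10$.

We use the following assumptions.

- **(A1)** The $\xi_i$ are i.i.d. and independent of the inputs. Their density $q$ is even and nonincreasing on $(0,\infty)$.
- **(A2)** $(X_i)$ is stationary, with strong mixing coefficients $\alpha(k)\le e^{-ck}$.
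- **(A3)** $\mathcal F$ consists of $[0,1]$-valued functions, and there are $\gamma\in(0,\infty]$ and $A_0\ge1$ with the following two properties.
  - (a) For $\varepsilon\in(0,1]$, $\mathcal F$ has an $\varepsilon$-net in $\|\cdot\|_\infty$ of log-cardinality at most $A_0(\varepsilon^{-1/\gamma}+\log(1/\varepsilon))$.
  - (b) For $0<a\le1/A_0$, there are $D_a\ge a^{-1/\gamma}/A_0$ functions $0\le b_j\le a$, with disjoint supports of $P_X$-measure at most $1/D_a$, such that $P_X(b_j=a)\ge1/(2D_a)$. Moreover, $f_\sigma=\sum_j\sigma_jb_j\in\mathcal F$ for every $\sigma\in\{0,1\}^{D_a}$.
- **(A4)** For an integer $L\ge2$, $H_q(1)\ge1/L$ and $H_q(u/L)\le H_q(u)/16$ for $0<u\le1$.

We write $\mathcal Q_L$ for the densities satisfying (A1) and (A4). These assumptions cover the usual examples.

- For uniform inputs on $[0,1]^d$, the $[0,1]$-valued functions in a $\beta$-Hölder ball satisfy (A3) with $\gamma=\beta/d$. Part (a) is in [11], and (b) follows by placing smooth flat-topped bumps on a grid. The constants in $[0,1]$ satisfy (A3) with $\gamma=\infty$.
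- Consider the compositions $g_\ell\circ\dots\circ g_0$ of [15]. Here $g_i:[0,1]^{d_i}\to[0,1]^{d_{i+1}}$, and each component depends on $t_i\le\min(d_0,\dots,d_i)$ variables and lies in a $\beta_i$-Hölder ball of sufficiently large radius. For uniform inputs, (A3) holds with
$$\gamma=\min_i\beta_i^*/t_i,\qquad\beta_i^*=\beta_i\prod_{l>i}(\beta_l\wedge1).$$
For (a), cover layer $i$ at radius $c\varepsilon^{\beta_i/\beta_i^*}$. For (b), as in [15], put bumps of height $a^{\beta_i/\beta_i^*}$ and width $\asymp a^{1/\beta_i^*}$ in a layer attaining the minimum. Earlier layers copy $t_i$ coordinates, and later layers apply $x\mapsto x_1^{\beta_l\wedge1}$.
- (A4) is used only in Section 5.2. It holds for some $L$ if $H_q(u)\asymp u^\kappa$ on $(0,1]$. By Lemma 6.1, it also holds for some $L$ if $q$ is bounded and $\sqrt{q(0)}-\sqrt{q(u)}=O(\sqrt u)$. This includes every symmetric log-concave density, and it permits arbitrary jumps away from the mode.

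## 3 The estimator

### 3.1 A one-sided test

The test takes real numbers $R_1,\dots,R_m$ and a parameter $t\ge1$. It never rejects if $m<10$. For nonnegative functions $A,B$, put
$$\psi_{A,B}=\frac{B-A}{B+A},\qquad 0/0=0.$$
This is the test function of Baraud and Birgé [2].

**Pilot estimate.** Let $M=m^4$, $k=\lceil m^{1/3}\rceil$ and $J=\lceil2k\log M\rceil$. Among the first $\lfloor m/2\rfloor$ observations, replace those outside $[-M,M]$ by a symbol $*$. Equip $[-M,M]\cup\{*\}$ with Lebesgue measure plus a unit mass at $*$. Consider the nonzero functions on this space such that:

- on $[-M,M]$, the function is even and nonincreasing in $|y|$, with values in $\{0\}\cup\{(1+1/k)^{-j}:0\le j\le J\}$ and jumps in $M^{-1}\mathbb Z$;
- its value at $*$ lies in $\{0,1/m,\dots,1\}$.

Normalize them to unit norm, and call the resulting set $\mathcal S$. Then $\log|\mathcal S|\lesssim m^{1/3}\log^2m$.

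Say that $B$ *beats* $A$ if $\sum_{i\le m/2}\psi_{A,B}(R_i)\ge0$. As in [4], choose $A\in\mathcal S$ minimizing
$$\operatorname{rad}(A)=\max\{\|A-B\|:B\in\mathcal S\text{ beats }A\}.$$
Let $\hat s$ be its restriction to $[-M,M]$, extended by zero to $\mathbb R$.

**Decision.** For $r=1,\dots,m^2$, set
$$\psi_r=\psi_{\hat s(\cdot+r),\,\hat s(\cdot-r)},\qquad \varphi_r(y)=\frac1{2r}\int_{y-r}^{y+r}\psi_r .$$
Let $\Psi$ consist of the $\varphi_r$ and of the functions $\operatorname{sign}(y)\mathbf 1_{\{|y|\le b\}}$ and $\operatorname{sign}(y)\mathbf 1_{\{|y|>b\}}$ for $b\ge0$. Every $\varphi\in\Psi$ is odd and maps $[0,\infty)$ into $[0,1]$. With $t'=t+\log(2m^2)$, the test rejects if, for some $\varphi\in\Psi$,
$$\sum_{i>m/2}\varphi(R_i)>\Big(2t'\sum_{i>m/2}\varphi(R_i)^2\Big)^{1/2}.\tag{3.1}$$
Smoothed antisymmetric scores go back to [16] and are used in [6]. Comparisons of reflected intervals are used in [5].

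### 3.2 Elimination of candidates

Fix $\varepsilon>0$ and a finite set $\mathcal H$ of functions. Draw $U_1,\dots,U_n$ independently from $u_\varepsilon$. For $f,g\in\mathcal H$ and $\varsigma\in\{-1,1\}$, apply the test to the numbers
$$R_i=2+\varsigma\,\frac{Y_i+U_i-g(X_i)}{\varepsilon},\qquad\text{for those }i\text{ with }\varsigma\,(g-f)(X_i)\ge3\varepsilon.\tag{3.2}$$
The candidate $f$ *survives* if no pair $(g,\varsigma)$ leads to rejection.

To avoid choosing $\varepsilon$, run this procedure for $j=0,\dots,n$ with $\varepsilon_j=2^{-j}$, a $[0,1]$-valued $\varepsilon_j$-net $\mathcal H_j$ from (A3)(a), and $t=\log(10\cdot2^{j+1}n|\mathcal H_j|)$. Define $\hat f_n$ as the first element of $\mathcal H_n$ that, for every $j$, is within $2\varepsilon_j$ in $\|\cdot\|_\infty$ of a survivor in $\mathcal H_j$. If there is none, set $\hat f_n=0$.

## 4 Error bounds in a general framework

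### 4.1 Finite sets of candidates

Set
$$\Phi_q(t,\varepsilon)=\min\Big\{\frac t{\bar H_q(\varepsilon)}+\frac{t^{3/5}}{\bar H_q(\varepsilon)^{6/5}},\ \frac t{p_q(\varepsilon)^2}\Big\}.$$

**Theorem 4.1.** *Assume (A1) and (A2). Let $n\ge3$, $\delta\in(0,1)$ and $t=\log(10|\mathcal H|/\delta)$. Suppose that some $f^\circ\in\mathcal H$ satisfies $\|f^\circ-f^*\|_\infty\le\varepsilon$. With probability at least $1-\delta$, the candidate $f^\circ$ survives and every survivor $f$ satisfies*
$$P_X(|f-f^*|>4\varepsilon)\le C\,\Phi_q(t,\varepsilon)\frac{\log^2n}{n}.$$
*If $q$ is log-concave, $\Phi_q(t,\varepsilon)$ can be replaced by $t/\bar H_q(\varepsilon)$. The same replacement is valid for any known $q$, if $\hat s$ is taken to be the square root of the density of $(\xi_1+U_1)/\varepsilon$, restricted to $[-M,M]$.*

### 4.2 Hölder and composition Hölder classes

**Corollary 4.2.** *Assume (A1), (A2) and (A3)(a), and let $f^*\in\mathcal F$. With probability at least $1-1/n$, for all $j\le n$,*
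$$P_X(|\hat f_n-f^*|>6\varepsilon_j)\lesssim\Phi_q\big(\varepsilon_j^{-1/\gamma}+j+\log n,\ \varepsilon_j\big)\frac{\log^2n}n .$$
*The replacements in Theorem 4.1 remain valid.*

**Remark 4.3.** For composition classes, the approximation result in the proof of [15, Theorem 1] allows each $\varepsilon$-net to consist of ReLU networks of depth $O(\log(2/\varepsilon))$ with $O(\varepsilon^{-1/\gamma}\log(2/\varepsilon))$ nonzero weights. The survivors are then sparse deep networks.

## 5 Minimax optimality and the price of adaptation

In this section, the inputs are i.i.d., and (A1) and (A3) hold.

### 5.1 Sample complexity

Let $\mathcal Q(\varepsilon,h)$ be the set of symmetric unimodal densities with $\bar H_q(\varepsilon)\ge h$. Let $N_{\rm un}(\varepsilon,h)$ be the least sample size for which one estimator is $4\varepsilon$-accurate throughout $\mathcal F\times\mathcal Q(\varepsilon,h)$. Define $N_{\rm kn}(\varepsilon,h)$ in the same way, but allow the estimator to depend on $q$.

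**Theorem 5.1.** *Let $\varepsilon,h>0$ be sufficiently small. Put $D=\varepsilon^{-1/\gamma}$ and $\Lambda=\log(1/(\varepsilon h))$. Then*
$$\frac Dh\lesssim N_{\rm kn}(\varepsilon,h)\lesssim\frac Dh\,\Lambda^3,$$
$$\frac Dh+\frac{D^{3/5}}{h^{6/5}}\lesssim N_{\rm un}(\varepsilon,h)\lesssim\Big(\frac Dh+\frac{D^{3/5}}{h^{6/5}}\Big)\Lambda^3 .$$

Up to logarithms, not knowing the noise multiplies the sample complexity by $1+(D^2h)^{-1/5}$. The factor is largest for the simplest function classes.

### 5.2 Comparison with a learner who knows the noise

For $q\in\mathcal Q_L$, define
$$\varepsilon_n(q)=\min\{\varepsilon>0:nH_q(\varepsilon)\ge\varepsilon^{-1/\gamma}\},\qquad\chi=\max\Big\{1,\frac{6\gamma+3}{5\gamma+4}\Big\}.$$
Expressions in $\gamma$ are read as limits when $\gamma=\infty$.

**Theorem 5.2.** *Let $L$ exceed a suitable absolute constant, and let $n$ be sufficiently large.*

1. *For each known $q\in\mathcal Q_L$, being $\varepsilon_n(q)$-accurate for all $f^*\in\mathcal F$ requires at least $cn$ observations, and $Cn\log^3n$ suffice.*
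2. *If $N\ge Cn^\chi\log^3n$, then $\hat f_N$ is $\varepsilon_n(q)$-accurate at every $(f^*,q)\in\mathcal F\times\mathcal Q_L$. For log-concave $q\in\mathcal Q_L$, it suffices that $N\ge Cn\log^3n$.*
3. *Any estimator that is $\varepsilon_n(q)$-accurate at every $(f^*,q)\in\mathcal F\times\mathcal Q_L$ uses at least $cn^\chi$ observations.*

Thus $\chi=1$ exactly when $\gamma\le1$. For location, $\chi=6/5$, which gives the sharp exponent for the phenomenon discovered in [5].

**Example 5.3 (Noise with sharp edges).** Let $\gamma<\infty$ and $q(y)\propto(1-y^2)^{\kappa-1}\mathbf 1_{\{|y|<1\}}$, with $1\le\kappa<2$. This density is log-concave, and $H_q(u)\asymp u^\kappa$ on $(0,1]$ [7]. By Corollary 4.2 and Lemma 6.1, with probability at least $1-1/n$,
$$P_X(|\hat f_n-f^*|>u)\lesssim(u^{-1/\gamma}+\log n)\,u^{-\kappa}\,\frac{\log^2n}{n},\qquad 6\cdot2^{-n}\le u\le1.$$
Integrating this tail gives
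$$\mathbb E\int|\hat f_n-f^*|^\kappa\,dP_X\lesssim\Big(\frac{\log^2n}n\Big)^{\kappa\gamma/(\kappa\gamma+1)}.$$
For uniform noise, the $L^1$ rate is $n^{-\gamma/(\gamma+1)}$ up to logarithms, compared with $n^{-\gamma/(2\gamma+1)}$ for Gaussian noise.

## 6 Proofs of the main results

We start with three lemmas.

**Lemma 6.1.** *Let $s\ge0$ be even, square integrable and nonincreasing on $[0,\infty)$. Put $\omega(x)=\|s-s(\cdot-x)\|$.*

*(a) $\omega$ is continuous, subadditive and nondecreasing on $[0,\infty)$. In particular, $H_q(u)\ge u^2H_q(1)/4$ for $0<u\le1$.*

*(b) If $s(0)<\infty$, then for $w>0$ and every integer $r\ge2$,*
$$\omega(w)^2\le\frac2r\,\omega(rw)^2+2w\,\big(s(0)-s(rw)\big)^2.\tag{6.1}$$

*(c) If $q\in\mathcal Q_L$ and $\varepsilon\le1/L$, then $\bar H_q(\varepsilon)\ge H_q(\varepsilon)/(4L^2)$ and $p_q(\varepsilon)\ge\varepsilon/L$.*

*Proof.* (a) Continuity and subadditivity are standard. The function $s$ is a mixture of indicators of centered intervals. The overlap of two such intervals does not increase as one is shifted away, so $\omega$ is nondecreasing. Finally, $\omega(1)\le\lceil1/u\rceil\omega(u)$.

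(b) Rescale so that $w=1$, and put $d(y)=s(y)-s(y+1)$. By symmetry, $\omega(1)^2=2\int_{-1/2}^\infty d^2$. For $y\ge0$, monotonicity gives
$$(s(y)-s(y+r))^2\ge\sum_{j=0}^{r-1}d(y+j)^2.$$
Integrating, we get $\omega(r)^2\ge r\int_{r-1}^\infty d^2$. On $[-1/2,r-1]$ we have $0\le d\le s(0)-s(r)$, and
$$\int_{-1/2}^{r-1}d=\int_{-1/2}^{1/2}s-\int_{r-1}^rs\le s(0)-s(r).$$
This proves (6.1).

(c) By convexity, $d_H^2(q,q*u_\varepsilon)\le H_q(\varepsilon)$. Hence
$$L\sqrt{\bar H_q(\varepsilon)}\ge\sqrt{H_{q*u_\varepsilon}(L\varepsilon)}\ge\sqrt{H_q(L\varepsilon)}-2\sqrt{H_q(\varepsilon)}\ge\tfrac12\sqrt{H_q(L\varepsilon)} .$$
The function $p_q$ is concave, and $p_q(1)\ge p_q(1/2)=\mathrm{TV}(q,q(\cdot-1))\ge1/L$. ∎

The next lemma is a variant of the inequalities underlying $\rho$-estimation [2].

**Lemma 6.2.** *Let $A,B,S\ge0$ be square integrable, with $\|A\|=\|B\|$, and let $\psi=\psi_{A,B}$. Then $\|\psi S\|\le\|A-B\|+\|S-B\|$. If $\|S-B\|\le\|A-B\|/20$, then $\int\psi S^2\ge\|A-B\|^2/7$.*

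*Proof.* The first claim follows from $|\psi|B\le|A-B|$ and $|\psi|\le1$. Put $F=(A+B)/2$ and $E=(B-A)/2$. Since $\int EF=0$,
$$\int\psi B^2=\int\big(EF+(2+\psi)E^2\big)\ge\tfrac14\|A-B\|^2.$$
The second claim now follows from
$$\Big|\int\psi(S^2-B^2)\Big|\le2\|A-B\|\,\|S-B\|+\|S-B\|^2.\qquad∎$$

**Lemma 6.3.** *Assume (A1). Let $R_i=\zeta_i+v_i$ for $i\le m$, where the $\zeta_i$ are independent copies of $(\xi_1+U_1)/\varepsilon$ and the $v_i$ are deterministic.*

*(a) If all $v_i\le0$, the test rejects with probability at most $e^{-t}$.*

*(b) If all $v_i\in[1,3]$, $m\ge10$ and $m\ge C\,\Phi_q(t,\varepsilon)\log^2m$, it rejects with probability at least $1-3e^{-t}$. The replacements in Theorem 4.1 are valid here.*

*Proof.* Let $\bar q$ be the density of $\zeta_1$, and put $s=\sqrt{\bar q}$ and $H=H_{\bar q}(1)=\bar H_q(\varepsilon)$. If $F$ is the distribution function of $\xi_1/\varepsilon$, then $\bar q(y)=(F(y+1)-F(y-1))/2$. Thus $\bar q$ is continuous, even, unimodal and bounded by $1/2$, and $\bar q(y)\le1/(2|y|)$. Since $F$ is convex on $(-\infty,0]$ and concave on $[0,\infty)$, both $\bar q$ and $s$ are concave on $[-1,1]$.

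For (a), condition on the pilot sample and on all the $|R_i|$. The remaining signs are independent. They have nonpositive means, because $\bar q(y-v_i)\le\bar q(-y-v_i)$ for $y>0$. The family $\Psi$ induces at most $2m^2$ distinct weight vectors $(\varphi(|R_i|))_{i>m/2}$, all nonnegative. Hoeffding's inequality bounds the probability of (3.1) by $e^{-t'}$ for each of them, which proves (a).

We prove (b) in five steps.

**Step 1: A sufficient condition for rejection.** Given the pilot sample, fix $\varphi\in\Psi$ and set
$$\mu=\sum_{i>m/2}\mathbb E\varphi(R_i),\qquad\nu=\sum_{i>m/2}\mathbb E\varphi(R_i)^2.$$
Suppose that
$$\mu>0,\qquad \frac{\mu^2}{\nu+\mu}\ge100\,t'.\tag{6.2}$$
By Bernstein's inequality, $\sum\varphi(R_i)\ge\mu/2$ except with probability $e^{-t}$. Since $\mathbb E\exp\sum\varphi(R_i)^2\le e^{2\nu}$, we also have $\sum\varphi(R_i)^2\le2\nu+t$ except with probability $e^{-t}$. These two inequalities and (6.2) imply (3.1).

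The ratio in (6.2) increases with $\mu$ and decreases with $\nu$. Also $t'\lesssim t\log m$.

**Step 2: Half-line tests.** The function $\varphi=\operatorname{sign}$ satisfies $\mathbb E\varphi(R_i)\ge P(|\zeta_1|\le1)\ge p_q(\varepsilon)/2$. This proves (b) when the minimum defining $\Phi_q$ is its second term. In all the other cases, the hypothesis gives $H\ge1/m$, which we assume from now on.

Suppose that $q$, and hence $\bar q$, is log-concave. We use the thresholding argument of [14], as in [5]. For $y>0$, put $\tau(y)=1-\bar q(y+1)/\bar q(y-1)$, with $\tau=1$ where the denominator vanishes. Then $\tau$ is nondecreasing and $[0,1]$-valued. Let
$$Z=\sup_{0<\lambda<1}\lambda^2\int_{\{\tau>\lambda\}}\bar q(y-1)\,dy.$$
We have
$$H\le H_{\bar q}(2)\le\int_0^\infty\tau(y)^2\bar q(y-1)\,dy\le\int_0^12\lambda\min(1,Z/\lambda^2)\,d\lambda=Z\log(e/Z).$$
Write $Q(x)=P(\zeta_1>x)$. The sets $\{\tau>\lambda\}$ are half-lines, so there are $\lambda$ and $b\ge0$ with
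$$\lambda^2Q(b-1)\gtrsim H/\log m,\qquad Q(b+1)\le(1-\lambda)Q(b-1).$$
For $\varphi(y)=\operatorname{sign}(y)\mathbf 1_{\{|y|>b\}}$, this gives
$$\mathbb E\varphi(R_i)=Q(b-v_i)-Q(b+v_i)\ge\lambda Q(b-v_i),\qquad\mathbb E\varphi(R_i)^2\le2Q(b-v_i).$$
The ratio in (6.2) is therefore $\gtrsim mH/\log m$. This proves the log-concave claim.

**Step 3: Accuracy of the pilot estimate.** Put
$$s_M=s\mathbf 1_{[-M,M]},\qquad\Gamma=H+m^{-2/3}\log^2m+t/m.$$
Round $s_M$ down to the values allowed in Section 3.1, and then move its jumps to the grid. The squared error is $\lesssim k^{-2}+(J+1)/M$. Round the value $P(|\zeta_1|>M)^{1/2}$ at $*$ as well. Normalizing at most doubles the distance. We obtain $B^\circ\in\mathcal S$ within $Cm^{-1/3}$ of the root density of the censored variable $\zeta_1$.

Since $\|s-s(\cdot-v_i)\|\le3\sqrt{2H}$, the root density of each censored $R_i$ is within $C\sqrt\Gamma$ of $B^\circ$. If $\|A-B^\circ\|\ge20C\sqrt\Gamma$, Lemma 6.2 and Bernstein's inequality give
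$$P(A\text{ beats }B^\circ)\le\exp(-cm\|A-B^\circ\|^2).$$
As $\log|\mathcal S|+t\lesssim m\Gamma$, a union bound shows that $\operatorname{rad}(B^\circ)\lesssim\sqrt\Gamma$ with probability at least $1-e^{-t}$. Of any two elements of $\mathcal S$, one beats the other. The selected element is therefore within $\operatorname{rad}(B^\circ)$ of $B^\circ$. We work on this event.

Let $\omega$ be the function of Lemma 6.1 for $s_M$. The function $\bar q\,\mathbf 1_{\{|y|>M\}}$ has total variation at most $2/M$, so $|\omega(1)-\sqrt{2H}|\le\sqrt{2/M}$. Hence, with $\eta=C_0\sqrt\Gamma$ for an absolute constant $C_0\ge1$,
$$\omega(1)^2\ge H,\qquad\omega(3)\le\eta,\qquad\|\hat s-s_M\|\le\eta.\tag{6.3}$$
When $q$ is known, $\hat s=s_M$, and (6.3) holds with $\Gamma=H$.

**Step 4: A test function with ratio $\gtrsim mH^2/\Gamma$.** Let $r$ be the least integer in $[3,m^2]$ with $\omega(2r)\ge100\eta$. If there is none, put $r=m^2$. In either case, subadditivity gives $\omega(2r)\le101\eta$. Put $\Delta=s(0)-s(r)$. By (6.1) and (6.3), at least one of the following two cases occurs.

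*Case 1: $\omega(r)^2/r\ge H/4$.* Since $\omega^2\le2$, we have $r\le8m<m^2$, so $\omega(2r)\ge100\eta$. Also $1/r\gtrsim H/\eta^2$.

Put $A=\hat s(\cdot+r)$ and $B=\hat s(\cdot-r)$. Then $98\eta\le\|A-B\|\le103\eta$. The functions $A$, $B$ and $\psi_r$ vanish outside $I=[-M-r,M+r]$. For $|x|\le r+3$, put $S_x=s(\cdot-x)\mathbf 1_I$. We have
$$P(M<|\zeta_1|\le M+2r+3)\le(2r+3)/M\le\eta^2,$$
and therefore
$$\|S_x-B\|\le\omega(|x-r|)+2\eta.$$
Let $G(x)=\mathbb E\psi_r(\zeta_1+x)$, which equals $\int\psi_rS_x^2$ for these $x$. Lemma 6.2 gives
$$G(x)\ge\eta^2\quad\text{for }|x-r|\le3,\qquad \mathbb E\psi_r(\zeta_1+x)^2\le(206\eta)^2\quad\text{for }-r\le x\le r+3.$$
The function $G$ is odd. For $v\in[1,3]$, it follows that
$$\mathbb E\varphi_r(\zeta_1+v)=\frac1{2r}\int_{v-r}^{v+r}G=\frac1{2r}\int_{r-v}^{r+v}G\ge\frac{\eta^2}r.$$
By Jensen's inequality, $\mathbb E\varphi_r(\zeta_1+v)^2\le(206\eta)^2$. The ratio in (6.2) is thus $\gtrsim m\eta^2/r^2\gtrsim mH^2/\Gamma$.

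*Case 2: $\Delta^2\ge H/4$.* Concavity gives $s(y)\ge s(0)-\Delta y$ on $[0,1]$. We can therefore choose $\rho\in[1/2,r]$ with $s(\rho)=s(0)-\Delta/2$. Then
$$\rho\Delta^2/4\le\int_0^\rho(s(y)-s(y+r))^2dy\le\omega(r)^2\lesssim\Gamma.\tag{6.4}$$
Take $b=\rho+6$ and $\varphi(y)=\operatorname{sign}(y)\mathbf 1_{\{|y|\le b\}}$. For $v\in[1,3]$,
$$\mathbb E\varphi(\zeta_1+v)=\int_{-v}^v\big(\bar q(y)-\bar q(b+y)\big)dy.$$
The integrand is nonnegative. For $|y|\le1/4$ it is at least $3\Delta s(0)/16$, since $s(y)-s(b+y)\ge\Delta/4$ and $s(y)\ge3s(0)/4$. Hence
$$\mathbb E\varphi(\zeta_1+v)\ge\Delta s(0)/11,\qquad\mathbb E\varphi(\zeta_1+v)^2\le2b\,s(0)^2\le26\rho\,s(0)^2.$$
Here $\mu\le\nu$, because $|\varphi|=\varphi^2$. By (6.4), the ratio in (6.2) is $\gtrsim m\Delta^2/\rho\gtrsim m\Delta^4/\Gamma\gtrsim mH^2/\Gamma$.

**Step 5: Conclusion.** It suffices that $mH^2/\Gamma\ge Ct\log m$. By the definition of $\Gamma$, this holds once
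$$mH\ge C't\log m\qquad\text{and}\qquad m^{5/3}H^2\ge C't\log^3m.$$
Both follow from $m\ge C''(t/H+t^{3/5}H^{-6/5})\log^2m$. When $q$ is known, only the first is needed. ∎

### 6.1 Proofs of Theorem 4.1 and Corollary 4.2

Condition on the inputs. The numbers (3.2) have the form required in Lemma 6.3, with
$$v_i=2+\varsigma\,(f^*-g)(X_i)/\varepsilon.$$
If $f=f^\circ$, all $v_i\le0$. So $f^\circ$ is eliminated with probability at most $2|\mathcal H|e^{-t}$.

If $g=f^\circ$, all $v_i\in[1,3]$. Put $E_{f,\varsigma}=\{\varsigma(f^\circ-f)\ge3\varepsilon\}$, and let $\Phi\ge t$ denote $\Phi_q(t,\varepsilon)$ or its replacement. Except with probability $6|\mathcal H|e^{-t}$, every $f$ for which one of the sets $E_{f,\varsigma}$ contains at least $C\Phi\log^2n$ inputs is eliminated.

To pass to $P_X$, we use [12, Theorem 2]. For $n\ge2$ centered variables $W_i$ bounded by $1$, with mixing coefficients as in (A2), it states that
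$$P\Big(\Big|\sum_{i\le n}W_i\Big|\ge x\Big)\le\exp\Big(-\frac{cx^2}{nv^2+1+x\log^2n}\Big),$$
where $v^2=\sup_i\big(\operatorname{Var}W_i+2\sum_{j>i}|\operatorname{Cov}(W_i,W_j)|\big)$. For the centered indicators of a set of probability $\pi\ge1/n$,
$$v^2\le\pi+2\sum_{k\ge1}\min(\pi,\alpha(k))\lesssim\pi\log n.$$
Such a set contains fewer than $n\pi/2$ inputs with probability at most $\exp(-cn\pi/\log^2n)$.

Take $C'$ large enough. Except with a further probability $2|\mathcal H|e^{-t}$, every $E_{f,\varsigma}$ of probability at least $C'\Phi\log^2n/n$ contains at least $C\Phi\log^2n$ inputs. Since $\{|f-f^*|>4\varepsilon\}\subset E_{f,1}\cup E_{f,-1}$, the theorem follows.

For the corollary, apply the theorem at level $j$ with $\delta=2^{-j-1}/n$. With probability at least $1-1/n$, all these conclusions hold together. An $\varepsilon_n$-approximation of $f^*$ in $\mathcal H_n$ is then eligible in the definition of $\hat f_n$. So $\hat f_n$ is within $2\varepsilon_j$ of a survivor at each level, and the triangle inequality completes the proof. ∎

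### 6.2 Two lower bounds

We use Assouad's argument [17]. Take the functions $f_\sigma$ of (A3)(b) with height $a$, and let $u<a/2$. Draw $\sigma$ uniformly, and independently draw $q$ from some prior. Suppose that the laws of the data given $\sigma$ are within total variation $1/5$ whenever two values of $\sigma$ differ in one coordinate.

At a point where $b_j=a$, an estimate cannot be within $u$ of both $0$ and $a$. It therefore errs by more than $u$ with probability at least $2/5$. Such points have $P_X$-measure at least $1/2$, so
$$\mathbb E\,P_X(|\hat f-f_\sigma|>u)\ge1/5.\tag{6.5}$$
For a $u$-accurate estimator, this expectation is at most $0.19$.

First let $q$ be known, and take $a=3u$. With $N$ observations, neighboring laws have squared Hellinger distance at most $NH_q(a)/D_a\le9NH_q(u)/D_a$. Hence, for $u\le1/(3A_0)$, being $u$-accurate throughout $\mathcal F$ requires
$$N\gtrsim u^{-1/\gamma}/H_q(u).\tag{6.6}$$

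For unknown noise, we use densities with random steps, a device also found in [5]. Let $T_1,\dots,T_K$ be independent, with $T_k$ uniform on $[(k-\frac23)/K,(k-\frac13)/K]$. Put
$$g(y)=e^{-(|y|-2)_+},\qquad S_T(y)=\frac1K\sum_{k=1}^K\mathbf 1_{\{|y|\le T_k\}},\qquad q_T=\frac{g+S_T}{Z_T},$$
where $Z_T\in[6,8]$ is the normalizing constant. Each $q_T$ is symmetric and unimodal. Let $q_{T,W}=W^{-1}q_T(\cdot/W)$.

**Lemma 6.4.** *Uniformly in $K$ and $T$,*
$$H_{q_T}(u)\asymp u^2+u/K\quad(0<u\le1),\qquad\bar H_{q_T}(u)\gtrsim u/K\quad\big(0<u\le1/(3K)\big).$$
*In particular, $q_T\in\mathcal Q_L$ for every $L$ above an absolute constant.*

*Proof.* Let $d(y)=S_T(y-u)-S_T(y)$. Then $\int|d|\le2u$ and $|d|\le u+2/K$. Wherever $S_T(y)$ or $S_T(y-u)$ is nonzero, $g(y)=g(y-u)=1$. Since $(\sqrt g)'\in L^2$, we get $H_{q_T}(u)\lesssim u^2+\int d^2\lesssim u^2+u/K$.

The region $y\ge3$ contributes $\gtrsim u^2$ to $H_{q_T}(u)$. This proves the lower bound for $u>1/(3K)$.

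For $u\le1/(3K)$, the $K$ intervals $(T_k,T_k+u]$ are disjoint. On them, a shift by $u$ increases $q_T$ by at least $1/(8K)$, and increases its convolution with the uniform density on $[-u,u]$ by at least $1/(16K)$. Both densities are bounded by $1$. So both Hellinger quantities are $\gtrsim Ku/K^2$. ∎

**Lemma 6.5.** *Let $a\le1/A_0$, $u<a/2$ and $\theta=a/W$. There is $c_1>0$ with the following property. If*
$$\theta\le\frac1{3K},\qquad N\le K^3,\qquad N\theta^2\le c_1a^{-1/\gamma},\tag{6.7}$$
*then no estimator using $N$ observations is $u$-accurate at all the pairs $(f_\sigma,q_{T,W})$.*

*Proof.* Divide the responses by $W$.

**Step 1: Poissonization.** Give the learner a Poisson process with intensity
$$N\,(g+S_T)\big(y-f_\sigma(x)/W\big)$$
with respect to $P_X(dx)\,dy$. Its expected number of points is at least $6N$, so it has fewer than $N$ points with probability below $0.003$. Given $T$, $\sigma$ and their number, the points in random order are i.i.d. from the regression model with noise density $q_T$. An accurate estimator would thus make the left side of (6.5) at most $0.193$. It remains to bound the distance between neighboring laws in this experiment.

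Fix $j$ and the other coordinates of $\sigma$, and subtract their contribution from $y$. With $b=b_j/W\le\theta$, the two intensities become
$$\lambda_T^0(x,z)=N(g+S_T)(z),\qquad\lambda_T^1(x,z)=N(g+S_T)(z-b(x)).$$
Partition the space into $\Omega_0=\{|z|>1\}$ and $\Omega_k=\{(k-1)/K<|z|\le k/K\}$ for $1\le k\le K$.

Since $\theta\le1/(3K)$, the intensities on $\Omega_0$ do not depend on $T$. On $\Omega_k$ they are
$$\lambda_T^i=N\Big(2-\frac kK+\frac1K\mathbf 1_{\{|z-ib(x)|\le T_k\}}\Big),\qquad i=0,1.$$
After averaging over $T$, the restrictions of the process to the different regions are therefore independent, under either hypothesis.

On $\Omega_0$, their squared Hellinger distance is at most $\frac12\int_{\Omega_0}(\sqrt{\lambda^0}-\sqrt{\lambda^1})^2\lesssim N\theta^2/D_a$.

**Step 2: One step of the staircase.** Fix $k\ge1$. The region $\Omega_k$ has measure $2/K$. As a reference law on it, take the Poisson process with intensity $\bar\lambda=\exp(\mathbb E_T\log\lambda_T^0)$. Then
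$$\bar\lambda\ge N,\qquad|\lambda_T^i-\bar\lambda|\le N/K,\qquad0\le\mathbb E_T\lambda_T^0-\bar\lambda\le N/(2K^2).$$
The last inequality uses $1+px-(1+x)^p\le x^2/2$ for $p\in[0,1]$ and $x\ge0$.

The Poisson process with intensity $\lambda$ has likelihood ratio
$$\ell_\lambda=e^{-\int(\lambda-\bar\lambda)}\prod_{\text{points}}\frac\lambda{\bar\lambda}.$$
Under the reference law, with expectation $\bar{\mathbb E}$,
$$\bar{\mathbb E}[\ell_\lambda\ell_{\lambda'}]=\exp\int\frac{(\lambda-\bar\lambda)(\lambda'-\bar\lambda)}{\bar\lambda}.\tag{6.8}$$
Let $\ell_i=\mathbb E_T\ell_{\lambda_T^i}$. By Jensen's inequality and the choice of $\bar\lambda$,
$$\ell_0\ge\exp\Big(-\int(\mathbb E_T\lambda_T^0-\bar\lambda)\Big)\ge e^{-N/K^3}\ge e^{-1}.$$
So the squared Hellinger distance on $\Omega_k$ is at most $(e/2)\,\bar{\mathbb E}(\ell_0-\ell_1)^2$.

Put $A=(\lambda_T^0-\bar\lambda)/\sqrt{\bar\lambda}$ and $E=(\lambda_T^1-\lambda_T^0)/\sqrt{\bar\lambda}$. Let primes refer to an independent copy $T'$ of $T$. Write $x_1=\langle A,E'\rangle$, $x_2=\langle E,A'\rangle$ and $x_3=\langle E,E'\rangle$. By (6.8),
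$$\bar{\mathbb E}(\ell_0-\ell_1)^2=\mathbb E_{T,T'}\,e^{\langle A,A'\rangle}\Big[(e^{x_1}-1)(e^{x_2}-1)+e^{x_1+x_2}(e^{x_3}-1)\Big].$$
Both $|A|$ and $|E|$ are at most $\sqrt N/K$. Moreover, $E$ vanishes unless $b(x)\ne0$ and $\big||z|-T_k\big|\le\theta$. Hence
$$|\langle A,A'\rangle|\le2,\qquad|x_1|,|x_2|,|x_3|\le\upsilon:=\frac{4N\theta}{D_aK^2}\le2.$$
In addition, $x_3=0$ unless $|T_k-T_k'|\le2\theta$, an event of probability at most $12K\theta$. Therefore
$$\bar{\mathbb E}(\ell_0-\ell_1)^2\lesssim\upsilon^2+K\theta\upsilon\lesssim\frac{N\theta^2}{KD_a},$$
where we used $N\le K^3$ again.

**Step 3: Conclusion.** Summing over the regions, the squared Hellinger distance between neighboring laws is $\lesssim N\theta^2/D_a$. For $c_1$ small enough, their total variation distance is at most $1/5$, and (6.5) gives a contradiction. ∎

### 6.3 Proof of Theorem 5.1

For the upper bounds, apply Theorem 4.1 to an $\varepsilon$-net with $\delta=1/10$, and output any survivor. Here $t\lesssim D\Lambda$, and the logarithms of the stated sample sizes are $\lesssim\Lambda$.

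For the lower bound $D/h$, take Gaussian noise with standard deviation $W=c\varepsilon/\sqrt h\ge\varepsilon$. For $c$ small enough,
$$\bar H_q(\varepsilon)\ge\tfrac12P(|\xi_1+U_1|\le\varepsilon/2)^2\ge h.$$
Since $H_q(4\varepsilon)\lesssim h$, inequality (6.6) gives $N_{\rm un}\ge N_{\rm kn}\gtrsim D/h$.

The ratio of $D^{3/5}h^{-6/5}$ to $D/h$ is $(D^2h)^{-1/5}$. We may therefore assume that $D^2h$ is smaller than a constant of our choice. Set
$$K=\lceil(D/h^2)^{1/5}\rceil,\qquad W=\frac{\varepsilon}{C_1Kh},\qquad a=9\varepsilon,\qquad u=4\varepsilon.$$
Then $K\theta=9C_1K^2h\le36C_1(D^2h)^{1/5}\le1/3$. By Lemma 6.4, $q_{T,W}\in\mathcal Q(\varepsilon,h)$ if the absolute constant $C_1$ is large enough. The other two conditions in (6.7) hold whenever
$$N\le c\min\Big\{K^3,\frac D{K^2h^2}\Big\}\asymp\frac{D^{3/5}}{h^{6/5}}.$$
Lemma 6.5 completes the proof. ∎

### 6.4 Proof of Theorem 5.2

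Let $q\in\mathcal Q_L$. By Lemma 6.1(a), $H_q(u)\ge u^2/(4L)$ on $(0,1]$. By (A4), $H_q(L^{-k})\le16^{-k}$. Hence, uniformly in $q$,
$$n^{-C}\le\varepsilon_n(q)\lesssim n^{-\gamma/(2\gamma+1)}.$$
Put $D=\varepsilon_n(q)^{-1/\gamma}$. By continuity, $H_q(\varepsilon_n(q))=D/n$. The lower bound in part 1 is then (6.6).

**Upper bounds.** Choose $j$ with $6\cdot2^{-j}\le\varepsilon_n(q)<12\cdot2^{-j}$, so that $j\lesssim\log n$. By Lemma 6.1,
$$\bar H_q(2^{-j})\gtrsim D/n,\qquad p_q(2^{-j})\gtrsim\varepsilon_n(q).$$
For $N\ge n$, Corollary 4.2 gives, with probability at least $1-1/N$,
$$P_X\big(|\hat f_N-f^*|>\varepsilon_n(q)\big)\lesssim\frac{\log^3N}N\min\Big\{n+\frac{n^{6/5}}{D^{3/5}},\ \frac D{\varepsilon_n(q)^2}\Big\}.$$
If $D\ge n^{3/(5\gamma+4)}$, the first entry of the minimum is at most $2n^\chi$. This includes the case $\gamma=\infty$. Otherwise, the second entry equals $D^{2\gamma+1}\le n^\chi$. For log-concave or known $q$, the minimum can be replaced by $n$. This proves parts 1 and 2.

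**Lower bound.** For $\gamma\le1$, part 3 follows from part 1. For $\gamma>1$, put
$$K=\lceil n^{\chi/3}\rceil,\qquad\varepsilon=n^{-3\gamma/(5\gamma+4)},\qquad W=1.$$
Then
$$K\varepsilon\asymp n^{(1-\gamma)/(5\gamma+4)}\to0,\qquad n\varepsilon/K\asymp\varepsilon^{-1/\gamma}=n^\chi\varepsilon^2.$$
By Lemma 6.4, for every $T$ we have $q_T\in\mathcal Q_L$ and $\varepsilon_n(q_T)\le C_2\varepsilon$. Take $u=C_2\varepsilon$ and $a=3u$. For $n$ large, all the conditions in (6.7) hold when $N\le cn^\chi$. By Lemma 6.5, no estimator with so few observations is $\varepsilon_n(q)$-accurate throughout $\mathcal F\times\mathcal Q_L$. ∎
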